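# Partitioned Sampling of Public Opinions: A Counting Proof of the Variance Formula

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partitioned sampling estimates the average of a population's binary opinions by splitting the population into components and polling each one separately. The main theorem of Huang, Li and Chen treats the case of one uniform sample per component and opinions with a common mean. It says that the expected sample variance is proportional to the total volume of the components in a graph whose edge weights are one minus the opinion correlations. In this paper, we prove this theorem by counting. For fixed opinions, the sample variance times the squared population size is the number of yes–no pairs that share a component. The theorem is the expectation of this count, so no square has to be expanded and no sums have to cancel. The same count proves the authors' later version of the theorem, which allows arbitrary joint distributions of binary opinions.

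**Categories and Subject Descriptors:** G.3 [Probability and Statistics]

**General Terms:** Theory

**Keywords:** partitioned sampling, sample variance, counting, voter model

## 1. INTRODUCTION

Every interview in an opinion poll has a cost, so a pollster wants the smallest variance that a given number of interviews can deliver. If some people are known to think alike, it is natural to group them and let one random member speak for each group. Huang, Li and Chen [8] call this *partitioned sampling*. Their main theorem [8, Theorem 3] turns the choice of groups into a graph partitioning problem, and their algorithms rest on it.

The original proof expands the second moments of the estimate and of the population average, and then cancels terms. A later version of the paper [9, Theorem 1] removes the assumption of a common mean and has a shorter proof, which is the shortest earlier one we know. It still expands a square in each component and needs a further identity to put the pieces back together.

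In this paper, we replace these calculations by a count. Suppose a component has $a$ members who say yes and $b$ who say no. The answer of its representative, weighted by the size of the component, has variance $ab$. This is also the number of yes–no pairs in the component. Hence each pair of people in a component contributes to the expected variance exactly through its probability of disagreeing.

More specifically, we first define the sampling method and the Voter model with Innate Opinions (VIO) used in [8] (Section 2). We next show that the steady-state opinions of this model have a common mean, which is all that the theorem needs from it (Section 3). We then state the count and the variance formulas (Section 4), and compare our proof with the earlier ones (Section 5). Appendix A contains the full proofs, which use no result of [8] or [9].

In summary, we contribute (a) a few-line proof of the variance formula for binary opinions and one sample per component, at the full strength of both [8] and [9], and (b) a direct verification of its hypothesis for the VIO model with positive updating rates and inward probabilities. The formulas are known, and what we offer is the simpler derivation.

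**Related work.** Partitioned sampling is a form of stratified sampling. Cochran [2] already studied the average variance of one-per-stratum designs in correlated populations. Adding variances across strata is standard [3], and it is also the first step in [9]. The resulting sum of Bernoulli variances appears in [8] too, in the proof of Lemma 4, but it is not used there for the main theorem.

Expressing dispersion through pairs is also classical. A variance can be written as a sum of squared pairwise differences, and de Gruijter, Minasny and McBratney [4] optimize spatial strata on this basis. Our count is the binary case of that identity, although we do not derive it that way. Counting pairs that differ is the idea behind the Gini–Simpson index and Ellerman's logical entropy [5].

Our treatment of the VIO model uses the usual backward tracing of opinions in voter models [1, 7], as [8] does. Starting the process in the distant past is the device of Propp and Wilson [10]. Vendeville, Zhou and Guedj [11] study pairwise disagreement probabilities in voter models on general networks. For partitioning the resulting graph, [8] uses the algorithm of Frieze and Jerrum [6].

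## 2. SAMPLING METHOD AND OPINION MODEL

Let $V=\{v_1,\dots,v_n\}$ be the population, and let $f_i\in\{0,1\}$ be the opinion of $v_i$. A *complete partition* $\mathcal P=\{V_1,\dots,V_r\}$ divides $V$ into nonempty components, each of which receives one sample. Write $n_k=|V_k|$. From each $V_k$ we draw a node $v_{x_k}$ uniformly, with the draws independent of one another and of the opinions. The estimate of the average opinion is

$$\hat f_{part}(\mathcal P)=\frac1n\sum_{k=1}^r n_k f_{x_k}.$$

The subscript $S$ refers to the randomness of the draws when the opinions are fixed, and $M$ refers to the randomness of the opinions. The quantity to be minimized is $\mathbb E_M[\operatorname{Var}_S(\hat f_{part}(\mathcal P))]$.

The *cost function* of [8] is

$$g_r(\mathcal P)=\sum_{k=1}^r\ \sum_{v_i,v_j\in V_k}\bigl(1-\operatorname{Cor}_M(f_i,f_j)\bigr).$$

The inner sum is the *volume* of $V_k$. Throughout, such sums run over ordered pairs, and the terms with $i=j$ are zero.

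In the *VIO model*, the nodes have independent innate opinions $\xi_1,\dots,\xi_n\in\{0,1\}$, each with mean $\mu$. The expressed opinion $f_i(t)$ starts at $\xi_i$ and is updated at the arrivals of a Poisson process of rate $\lambda_i>0$. An update is *inward* with probability $p_i>0$, in which case $v_i$ returns to $\xi_i$. Otherwise $v_i$ copies the current expressed opinion of an out-neighbor in a weighted directed graph, chosen in proportion to the edge weights. (A node without out-neighbors has $p_i=1$.)

All arrival processes and choices are independent of one another and of the innate opinions. Polling takes place in the *steady state*, the limiting distribution of $(f_1(t),\dots,f_n(t))$ as $t\to\infty$.

## 3. ANALYSIS OF THE OPINION MODEL

Updates only copy opinions, and the choice of what to copy never depends on the value being copied. Every expressed opinion is therefore the innate opinion of some node, its *source*, chosen independently of the innate values.

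**LEMMA 1.** *In the VIO model with all $\lambda_i,p_i>0$, the steady state exists. It is the distribution of $(\xi_{s_1},\dots,\xi_{s_n})$ for a random vector of indices $(s_1,\dots,s_n)$ independent of $(\xi_1,\dots,\xi_n)$. In particular, every steady-state opinion has mean $\mu$.*

## 4. COUNTING THE SAMPLE VARIANCE

We now turn to the main theorem, which does not depend on Section 3. Call an ordered pair $(v_i,v_j)$ a *yes–no pair* if $f_i=1$ and $f_j=0$.

**THEOREM 1.** *Let $f_1,\dots,f_n\in\{0,1\}$ have any joint distribution, and let $\mathcal P$ be a complete partition.*

*(a) For fixed opinions, $n^2\operatorname{Var}_S(\hat f_{part}(\mathcal P))$ is the number of yes–no pairs whose two nodes lie in the same component.*

*(b) If every $f_i$ has the same mean $\mu\in(0,1)$, then*

$$\mathbb E_M[\operatorname{Var}_S(\hat f_{part}(\mathcal P))]=\frac{\mu(1-\mu)}{n^2}\,g_r(\mathcal P).$$

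*Consequently, the best complete partitions into $r$ components are exactly the minimizers of $g_r$.*

*(c) With no assumption on the means,*

$$\mathbb E_M[\operatorname{Var}_S(\hat f_{part}(\mathcal P))]=\frac1{2n^2}\sum_{k=1}^r\ \sum_{v_i,v_j\in V_k}\mathbb P_M[f_i\ne f_j].$$

Part (b) is Theorem 3 of [8], including the extension to all distributions with a common mean that is remarked on there. Part (c) is Theorem 1 of [9]. The condition $0<\mu<1$ only ensures that the correlations are defined. If $\mu\in\{0,1\}$, all opinions agree almost surely, and both sides in (b) vanish whatever values are assigned to the correlations.

Intuitively, a representative can misreport a component only when its members disagree. Part (a) makes this exact: every disagreement inside a component costs $1/n^2$, regardless of the component's size. Together with Lemma 1, the theorem gives the result in its original setting.

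**COROLLARY 1.** *In the steady state of the VIO model with all $\lambda_i,p_i>0$ and $0<\mu<1$, the conclusions of Theorem 1(b) hold. Moreover, $\operatorname{Cor}_M(f_i,f_j)=\mathbb P[s_i=s_j]$.*

The last assertion is the first half of [8, Theorem 1]. The second half, a formula for computing this probability, is not needed here and we do not reprove it.

## 5. DISCUSSION

**Comparison with the earlier proofs.** The proof in [8] expands $\hat f_{part}^{\,2}$ and the squared population average. Both expansions create correlation sums between different components, which then cancel. The remaining terms are regrouped into volumes.

The proof in [9], as outlined in its Section 3, avoids the terms between components by using independence. It then splits each component's variance into a second moment and a squared mean. Expanding the square gives one sum over nodes and one over pairs. The identity

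$$\mathbb E[AB]=\tfrac12\bigl(\mathbb P[A=B]+\mathbb E[A]+\mathbb E[B]-1\bigr)$$

for binary variables is substituted into the pair sum, and the result is simplified until the node sum disappears. Reaching the correlation form takes one more conversion, the counterpart of our Equation (3).

We keep the use of independence and that final conversion, and remove the steps between them. Left in factored form, the variance of a component is already a count of pairs. There is then no square to expand, no auxiliary identity, and no node sum to cancel.

**Comparison with squared differences.** One could instead first prove the classical identity for squared pairwise differences, and then evaluate $\mathbb E_M[(f_i-f_j)^2]$. That route also handles real-valued opinions, but it expands a square in each of its two steps. For the binary opinions of [8, 9], neither expansion is needed.

**Why a cut problem appears.** The total number of yes–no pairs in $V$ does not depend on the partition. By Theorem 1(a), minimizing the expected variance is therefore the same as maximizing the expected number of yes–no pairs that the partition separates. This is the Max-$r$-Cut objective used in [8].

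## 6. CONCLUSION

For binary opinions and one sample per component, the sample variance of partitioned sampling is a normalized count of disagreements inside components. Both known forms of the variance formula follow from this count by linearity of expectation. The opinion dynamics are needed only to supply a common mean and the values of the correlations.

## APPENDIX

## A. MATHEMATICAL PROOFS

**LEMMA 1.** *In the VIO model with all $\lambda_i,p_i>0$, the steady state exists. It is the distribution of $(\xi_{s_1},\dots,\xi_{s_n})$ for a random vector of indices $(s_1,\dots,s_n)$ independent of $(\xi_1,\dots,\xi_n)$. In particular, every steady-state opinion has mean $\mu$.*

PROOF. Generate the update times and choices on $(-\infty,0]$. The model started at time $-t$ and observed at time $0$ has the distribution of $(f_1(t),\dots,f_n(t))$.

Trace $v_i$ backward from time $0$, as follows. Go to the latest earlier update of the current node. If it is inward, stop and let $s_i$ be that node's index. Otherwise move to the neighbor that was copied, and repeat. Each step reads a choice that this trace has not read before, so it stops the trace with conditional probability at least $\min_j p_j>0$. Hence, almost surely, all $n$ traces stop within some finite random time $T$.

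If $t>T$, the model started at $-t$ has opinions $(\xi_{s_1},\dots,\xi_{s_n})$ at time $0$. Since $\mathbb P[T\ge t]\to0$, this vector has the limiting distribution. The indices depend only on the updates, so they are independent of the innate opinions. Conditioning on $s_i$ gives $\mathbb E[\xi_{s_i}]=\mu$. □

**THEOREM 1** (stated in Section 4). *For binary opinions and a complete partition, the sample variance is given by the count in (a), and its expectation by (b) when there is a common mean in $(0,1)$ and by (c) in general.*

PROOF. (a) Fix the opinions, and let $V_k$ contain $a_k$ ones and $b_k$ zeros. The sampled opinions $f_{x_k}$ are independent Bernoulli variables with variances $\frac{a_k}{n_k}\cdot\frac{b_k}{n_k}$. Thus

$$n^2\operatorname{Var}_S(\hat f_{part}(\mathcal P))=\sum_{k=1}^r n_k^2\operatorname{Var}_S(f_{x_k})=\sum_{k=1}^r a_kb_k, \tag{1}$$

and $a_kb_k$ is the number of yes–no pairs in $V_k$.

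(b) The expectation of this count is

$$n^2\,\mathbb E_M[\operatorname{Var}_S(\hat f_{part}(\mathcal P))]=\sum_{k=1}^r\ \sum_{v_i,v_j\in V_k}\mathbb P_M[f_i=1,\ f_j=0]. \tag{2}$$

Every $f_i$ has mean $\mu$ and variance $\mu(1-\mu)$, so

$$\mathbb P_M[f_i=1,\ f_j=0]=\mathbb E_M[f_i(1-f_j)]=\mu(1-\mu)-\operatorname{Cov}_M(f_i,f_j)=\mu(1-\mu)\bigl(1-\operatorname{Cor}_M(f_i,f_j)\bigr). \tag{3}$$

Substituting (3) into (2) gives the formula. The factor $\mu(1-\mu)/n^2$ is positive and does not depend on $\mathcal P$, which gives the claim about minimizers.

(c) Equation (2) holds for any means. In it, the ordered pairs $(v_i,v_j)$ and $(v_j,v_i)$ together contribute $\mathbb P_M[f_i\neq f_j]$, which gives the formula. □

**COROLLARY 1.** *In the steady state of the VIO model with all $\lambda_i,p_i>0$ and $0<\mu<1$, the conclusions of Theorem 1(b) hold. Moreover, $\operatorname{Cor}_M(f_i,f_j)=\mathbb P[s_i=s_j]$.*

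PROOF. Lemma 1 supplies the common mean. Given the sources, $(v_i,v_j)$ is a yes–no pair with probability $\mu(1-\mu)$ if $s_i\ne s_j$, and with probability $0$ otherwise. Comparing with (3) gives $1-\operatorname{Cor}_M(f_i,f_j)=\mathbb P[s_i\ne s_j]$. □
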